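# The Functional Graphical Lasso beyond Hilbert–Schmidt Correlation: A Schatten-4 Threshold and Sharp Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the question of when the functional graphical lasso of Waghmare, Masak and Panaretos recovers the conditional independence graph of $p$ jointly Gaussian Hilbertian random elements from $n$ independent realizations. Its existing theory requires Hilbert–Schmidt cross-correlation operators and a source condition. Assuming an eigenvalue gap and incoherence, we show that the true threshold is the Schatten class of order four. Inside this class the method is consistent under suitable law-dependent tuning, with no source condition. For any decay of singular values that is not fourth-power summable, we construct a law on six nodes for which all tuning parameters fail simultaneously, with probability tending to one. We then impose uniform bounds and a source condition of order $\beta\in(0,1]$ in the Schatten class of order $q\ge2$. When $2\beta+1/q>1/4$ and the product of the degree $d$ and the edge strength $\theta$ is small, we determine up to constants the sample size that the method needs. In the original case $q=2$, the known power $d^{2+2/\beta}$ is sharp, while for bounded degree the known power $\theta^{-2-2/\beta}$ is sharp only at $\beta=1$.

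## 1 Introduction

Let $X=(X_1,\dots,X_p)$ be a centred Gaussian element of a product of separable Hilbert spaces. Let $G$ be the graph in which $i$ and $j$ are joined when $X_i$ and $X_j$ remain dependent given the other coordinates. In infinite dimensions the covariance of $X$ has no bounded inverse. Its correlation operator matrix $R=I+R_0$ may have one, and then $G$ is the off-diagonal support of $H=R^{-1}-I$.

The *functional graphical lasso* of Waghmare, Masak and Panaretos (2023), henceforth WMP, rests on this fact. It estimates $R$ with a ridge parameter $\epsilon$, and then minimizes a Carleman–Fredholm log-determinant criterion with a group penalty of weight $\lambda$. WMP make three assumptions:

1. $R$ is invertible and $R_0$ is Hilbert–Schmidt.
2. An incoherence condition holds.
3. $R_0$ satisfies a source condition of order $\beta\in(0,1]$.

Let $d$ be the maximum degree and $\theta$ the smallest Hilbert–Schmidt norm of an edge block of $H$. Apart from a term reflecting the range of a tail bound, their sufficient sample size for exact recovery is
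$$
n\gtrsim\big(\theta^{-2-2/\beta}+d^{2+2/\beta}\big)\log p. \tag{1.1}
$$

The Hilbert–Schmidt assumption looks like the natural limit of the method. Without it, the Feldman–Hájek theorem makes the law of $X$ singular with respect to the product of its marginals, so the likelihood behind the criterion does not exist. Moreover, $H$ then lies outside the space over which one minimizes.

We show that the method nevertheless works up to a different limit, which we locate exactly. The reason is that the ridge distorts the *values* of $H$ at first order, but distorts its *zeros* only at second order. The same observation yields the sharp replacement for (1.1).

### 1.1 Related Work

The analysis of WMP adapts the primal–dual witness argument of Ravikumar et al. (2011) to Hilbert spaces through Banach's fixed-point theorem. We use their scheme with a different centring. Other estimators of functional graphs work with finitely many scores per node (Qiao et al., 2019; Zapata et al., 2022; Zhao et al., 2024).

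Ridge estimates of compact correlation operators converge in operator norm (Fukumizu et al., 2007), and Waghmare and Panaretos (2023) recover graphs by thresholding in that norm. Such convergence is not enough here, because the lasso compares Hilbert–Schmidt norms with $\lambda$.

The work closest to our treatment of the bias is Li, Yan and Zhang (2026). They observe that truncation perturbs the precision by a Schur complement, as in the latent variable models of Chandrasekaran et al. (2012), and that this perturbation is quadratic in the omitted interactions. They obtain minimax estimation rates and sufficient conditions for graph recovery by score matching. Their model has a known product reference measure to which the law is equivalent, and their estimator is a different one.

On the negative side, Meinshausen (2008) showed that the scalar graphical lasso can be inconsistent when incoherence fails. Our examples satisfy incoherence with a wide margin. Lundborg et al. (2022) showed that conditional independence of Gaussian functions cannot be tested uniformly without restrictions. The necessity of $\theta^{-2}\log p$ samples for scalar nodes goes back to Wang et al. (2010). We know of no earlier lower bound matching the performance of the WMP estimator, and no guarantee for it outside the Hilbert–Schmidt class.

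### 1.2 Contributions

All results concern independent Gaussian samples, and assume an eigenvalue gap and incoherence.

First, if the singular values of $R_0$ are fourth-power summable, then suitable law-dependent tuning recovers $G$. No weaker bound on the singular values suffices (Theorem 1). The method can fail at every tuning even for a system made of four Brownian motions and two scalars.

Second, we consider uniformly bounded classes with a Schatten-$q$ source condition. For $2\beta+1/q>1/4$, $2\le d\le p-6$ and small $d\theta$, we give matching upper and lower bounds on the sample size (Theorems 2 and 3). In the case $q=2$ of WMP, the answer is
$$
\theta^{-2}\log p+\theta^{-2-1/\beta}\sqrt{\log p}+(d\theta)^{\zeta}\,\theta^{-2-2/\beta},
\qquad
\zeta=\begin{cases}\dfrac{2}{4\beta+1},&\beta\le\frac12,\\[2mm] \dfrac{2(1-\beta)}{3\beta},&\beta\ge\frac12.\end{cases} \tag{1.2}
$$
For $2\beta+1/q<1/4$ and small $\theta$, the class contains a law on which the method is inconsistent.

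The lower bounds hold for all $(\epsilon,\lambda)$ at once. They concern this estimator and are not minimax bounds.

### 1.3 Structure of the Article

Section 2 fixes notation, and Sections 3 and 4 state the problem and the assumptions. Section 5 gives the identity behind the results, which are stated in Section 6. The remaining proofs are in the Appendix.

## 2 Background and Notation

### 2.1 Operator Matrices

Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_p$, where the factors may have finite or infinite dimension. We write $\|\cdot\|_q$ for the Schatten norm of order $q$, so that $\|\cdot\|_2$ is the Hilbert–Schmidt norm and $\|\cdot\|_\infty=\|\cdot\|$ is the operator norm. For an operator matrix $A=[A_{ij}]$, put
$$
\|A\|_{2,\infty}=\max_{i,j}\|A_{ij}\|_2,\qquad [A]=\max\Big\{\max_i\sum_j\|A_{ij}\|,\ \max_j\sum_i\|A_{ij}\|\Big\}.
$$
The norm $[\cdot]$ is submultiplicative and dominates $\|\cdot\|$. It also satisfies
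$$
\|A'AA''\|_{2,\infty}\le[A']\,\|A\|_{2,\infty}\,[A''].
$$

### 2.2 Correlation and Precision Operators

Let $C$ be the covariance of $X$, let $C_j=C_{jj}$, and let $D$ be the block-diagonal part of $C$. Restricting each $\mathcal H_j$ to the support of $X_j$, we take $C_j$ to be injective. Then $C=D^{1/2}RD^{1/2}$, where $R=I+R_0$ has identity diagonal blocks and $\|R_{ij}\|\le1$ (Baker, 1973).

Suppose that $R$ has a bounded inverse $I+H$. The map $D^{1/2}f\mapsto\langle f,X\rangle$ extends to an isometry from $(\mathcal H,\langle R\cdot,\cdot\rangle)$ onto the Gaussian space of $X$, and it takes $\mathcal H_j$ onto that of $X_j$. The usual Schur complement computation therefore shows that $i\ne j$ are adjacent in $G$ exactly when $H_{ij}\ne0$. Compactness plays no role here.

Let $S$ consist of the diagonal pairs and the ordered adjacent pairs. Let $\Gamma A=RAR$, a positive definite map on Hilbert–Schmidt operator matrices. Subscripts $S$ and $S^c$ denote restriction to the corresponding blocks.

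## 3 Problem Statement

Given independent copies $X^1,\dots,X^n$, let $\hat C=n^{-1}\sum_kX^k\otimes X^k$, with block-diagonal part $\hat D$. For $\epsilon,\lambda>0$, set
$$
\hat R=(\hat D+\epsilon)^{-1/2}(\hat C+\epsilon)(\hat D+\epsilon)^{-1/2}=I+\hat R_0 .
$$
The estimator $\hat H$ minimizes
$$
\operatorname{tr}(A\hat R_0)-\log\det\nolimits_2(I+A)+\lambda\sum_{i\ne j}\|A_{ij}\|_2 \tag{3.1}
$$
over self-adjoint Hilbert–Schmidt $A$ with $I+A>0$. Here $\det_2(I+A)$ is the product of $(1+x)e^{-x}$ over the eigenvalues $x$ of $A$. The graph $\hat G(\epsilon,\lambda)$ is the off-diagonal support of $\hat H$. Subtracting the sample mean would only replace $n$ by $n-1$ and rescale $\epsilon$.

The smooth part of (3.1) is strictly convex and lower semicontinuous, with gradient $\hat R-(I+A)^{-1}$. It is coercive, because its Hessian is bounded below near the critical point $\hat R^{-1}-I$. As in Theorem 3 of WMP, the minimizer therefore exists, is unique, and is characterized by
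$$
\hat R-(I+\hat H)^{-1}+\lambda Z=0. \tag{3.2}
$$
Here $Z$ is self-adjoint with zero diagonal blocks, $\|Z\|_{2,\infty}\le1$, and $Z_{ij}=\hat H_{ij}/\|\hat H_{ij}\|_2$ on the edges of $\hat G$. The same holds for the problem restricted to $A_{S^c}=0$, with (3.2) required only on $S$.

Our lower bounds concern the event
$$
\mathcal R_n=\{\hat G(\epsilon,\lambda)=G\ \text{ for at least one pair }\epsilon,\lambda>0\}.
$$
An upper bound on its probability applies to every tuning rule, even one that is shown the true graph.

## 4 Assumptions

Fix $L\ge2$ and $0<\alpha\le1/2$.

### 4.1 Eigenvalue Gap and Incoherence

**Assumption A.** $R$ has a bounded inverse, $[R_0]\le L$ and $[H]\le L$. For all Hilbert–Schmidt $A$ supported on $S$,
$$
\|\Gamma_{SS}^{-1}A\|_{2,\infty}\le L\|A\|_{2,\infty},\qquad \|\Gamma_{S^cS}\Gamma_{SS}^{-1}A\|_{2,\infty}\le(1-\alpha)\|A\|_{2,\infty}.
$$

For a fixed law, only the invertibility and the last inequality are restrictions. WMP measure the blocks of these maps in Hilbert–Schmidt norm. Our version is weaker and is what their proof uses. It also avoids the difficulty that a nonzero block $I\otimes R_{ij}$ is not Hilbert–Schmidt in infinite dimensions.

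**Lemma 1.** *If $[R_0]\le1/10$, then Assumption A holds with $L=2$ and $\alpha=1/2$.*

*Proof.* A Neumann series gives $[H]\le1/9$. In each row of $\Gamma-\mathrm{id}$, the operator norms of the blocks sum to at most $1.1^2-1=0.21$. So the two maps have norms at most $1/0.79$ and $0.21/0.79$. ∎

### 4.2 Regularity

Fix $0<\beta\le1$ and $2\le q\le\infty$.

**Assumption B.** $\operatorname{tr}C_j\le1$ for all $j$. For $i\ne j$, we have $R_{ij}=C_i^\beta\Phi_{ij}C_j^\beta$ with $\|\Phi_{ij}\|_q\le L$.

Let $\mathcal P(p,d,\theta)$ be the class of centred Gaussian laws on $p$ nodes that satisfy Assumptions A and B, have degrees at most $d$, and have $\|H_{ij}\|_q\ge\theta$ on every edge.

**Remark 1.** With traces normalized, the Gaussian setting of WMP is contained in the case $q=2$, and there $d\theta$ is automatically bounded. Their constant $\rho$ equals $1+\max_i\sum_{j\ne i}\|R_{ij}\|_2$, and their constant $\gamma$ bounds the norm of $\Gamma_{SS}^{-1}$. Let $J$ be the projection onto node $i$. Then $JH$ is supported on $S$ and $\Gamma(JH)=-RJR_0$. Being self-adjoint, $\Gamma_{SS}^{-1}$ also has norm at most $\gamma$ for the dual norm $\sum_{k,l}\|A_{kl}\|_2$. Hence $\sum_j\|H_{ij}\|_2\le\gamma\rho^2$, which bounds both $[H]$ and $d\theta$.

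## 5 Methodology and Philosophy

Define the block-diagonal contractions
$$
T=D^{1/2}(D+\epsilon)^{-1/2},\qquad U=(I-T^2)^{1/2}.
$$
The population version of $\hat R$ is $R_\epsilon=I+TR_0T$. We compare $\hat H$ with $THT$ instead of with $H$. This operator is always Hilbert–Schmidt, and it has the same zero blocks as $H$. The cost of doing so is measured by
$$
\omega(\epsilon)=\max_j\sum_k\|U_kH_{kj}\|_4^2 .
$$

**Lemma 2.** *If $R$ has a bounded inverse, then*
$$
R_\epsilon^{-1}=I+THT-B,\qquad B=THU(I+UHU)^{-1}UHT,
$$
*and $\|B\|_{2,\infty}\le\|R\|\,\omega(\epsilon)$.*

*Proof.* The Halmos dilation $O=\begin{pmatrix}T&U\\U&-T\end{pmatrix}$ is a self-adjoint unitary. The operator $O\operatorname{diag}(R,I)O$ has upper left corner $R_\epsilon$, and its inverse is
$$
I+\begin{pmatrix}THT&THU\\UHT&UHU\end{pmatrix}\ \ge\ \|R\|^{-1}I .
$$
Taking the Schur complement gives the identity, together with $0\le B\le\|R\|\,THU^2HT$. Therefore $\|B_{jj}\|_2\le\|R\|\sum_k\|U_kH_{kj}\|_4^2$. Since $B\ge0$, Hölder's inequality gives $\|B_{ij}\|_2^2\le\|B_{ii}\|_2\|B_{jj}\|_2$. ∎

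A false edge thus arises from a product of two blocks of $H$. The penalty measures this product in Hilbert–Schmidt norm, which explains the exponent four.

Under Assumption B, the relevant quantities are
$$
a=\min\Big\{1,\ 2\beta,\ 4\beta+\frac2q-\frac12\Big\},\qquad g=\min\Big\{1,\ \frac1\beta-1\Big\},\qquad \mu=\theta^{1/\beta},
$$
$$
b(\epsilon)=d^g\epsilon^a,\qquad s(\epsilon)=\theta\min\{1,(\mu/\epsilon)^{1/2}\}.
$$
Note that $a>0$ exactly when $2\beta+1/q>1/4$. We will see that the worst bias is of order $b(\epsilon)$ and that the weakest edge of $THT$ is of order $s(\epsilon)$. The sampling noise is of order $1/(\epsilon\sqrt n)$ once $\epsilon^{-2}\ge\log p$. The penalty must exceed the bias and the noise while staying below the signal.

## 6 Theoretical Guarantees and Lower Bounds

### 6.1 The Threshold for Consistency

**Theorem 1 (Schatten-4 Threshold).**

1. *Suppose that Assumption A holds and $\|R_0\|_4<\infty$. For every sufficiently small $\lambda>0$ there is an $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$, almost surely $\hat G(\epsilon,\lambda)=G$ for all large $n$. Both thresholds may depend on the law.*
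2. *Let $\sigma_1\ge\sigma_2\ge\dots>0$ satisfy $\sum_k\sigma_k^4=\infty$. There is a Gaussian law on six nodes, satisfying Assumption A with $L=2$ and $\alpha=1/2$, such that the $k$-th singular value of each $R_{ij}$ with $i\ne j$ is at most $\sigma_k$, and $\mathbb P(\mathcal R_n)\to0$.*

Part 1 needs no source condition. It includes laws that are singular with respect to the product of their marginals.

**Example 1.** Take three standard Brownian motions on $[0,1]$ with constant correlations $u$, $u$ and $u^2$, for a small $u>0$, so that their graph is a path. Add an independent Brownian motion, and an independent pair of standard normal variables with a sufficiently small positive correlation. Then Assumption A holds and $\mathbb P(\mathcal R_n)\to0$.

**Remark 2.** For compact $R_0$, the obstruction belongs to the estimator. In that case $\|R_\epsilon-R\|\to0$ as $\epsilon\to0$, so thresholding the blocks of $\hat R^{-1}$ in operator norm recovers the graph of any fixed law with an eigenvalue gap.

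### 6.2 Finite Sample Theory

For $a>0$, define
$$
M=\max\Big\{\sqrt{\log p},\ \Big(\frac{d^g}{\theta}\Big)^{1/a},\ \Big(\frac{d^{2g}}{\theta^{2+1/\beta}}\Big)^{1/(2a+1)}\Big\},\qquad
N=\frac{M\max\{M,\theta^{-1/\beta}\}}{\theta^2}.
$$

**Theorem 2 (Sufficient Sample Size).** *Let $2\beta+1/q>1/4$. There are $\eta,\eta',K>0$, depending only on $\beta,q,L,\alpha$, with the following property. Let $p\ge2$, $d\ge1$, $0<\theta\le1$ and $d\theta\le L$. Take $\epsilon=\eta/M$ and $\lambda=\eta'M/\sqrt N$. If $n\ge KN$, then every law in $\mathcal P(p,d,\theta)$ satisfies*
$$
\mathbb P\big(\hat G(\epsilon,\lambda)=G\big)\ge1-p^{-6}.
$$

**Theorem 3 (Necessary Sample Size).** *There are $c,n_0>0$, depending only on $\beta$ and $q$, such that the following hold.*

1. *Let $2\beta+1/q>1/4$, $2\le d\le p-6$ and $d\theta\le c$. For every $n$ with $n_0\le n\le cN$, some law in $\mathcal P(p,d,\theta)$ has $\mathbb P(\mathcal R_n)\le1/10$.*
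2. *Let $2\beta+1/q<1/4$, $p\ge6$, $d\ge2$ and $\theta\le c$. Then some law in $\mathcal P(p,d,\theta)$ has $\mathbb P(\mathcal R_n)\to0$.*

**Corollary 1.** *If $\beta+1/q\ge1/4$, and in particular if $q=2$, then for $d\theta\le1$ the sample size $N$ is the largest of the three terms in (1.2).*

*Proof.* Here $a=\min\{1,2\beta\}$ and $g+1=a/\beta$. The last two entries of $M$ are therefore $\theta^{-1/\beta}(d\theta)^{g/a}$ and $\theta^{-1/\beta}(d\theta)^\zeta$, where $\zeta=2g/(2a+1)\le g/a$. The second of these is the larger, and it is at most $\theta^{-1/\beta}$. Substitute into $N$. ∎

This settles how far (1.1) can be improved for this estimator.

- When $\theta$ is a small constant multiple of $1/d$, the last term of (1.2) has order $d^{2+2/\beta}$. So the power of the degree is sharp.
- For bounded degree, the power of $1/\theta$ drops by $\zeta$, which is positive for every $\beta<1$. At $\beta=1/2$ it drops from $6$ to $16/3$.
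- The factor $\log p$ multiplies only $\theta^{-2}$, as for scalar data.

The gain $\zeta$ comes from oversmoothing. The ridge $\eta/M$ can be much larger than $\theta^{1/\beta}$, so the weakest edges may be shrunk almost to zero and still be selected.

**Remark 3.** For $q=2$, the examples in Theorem 3(1) satisfy the assumptions of WMP as literally stated, with bounded constants. Their non-isolated nodes have dimension at most two, so using Hilbert–Schmidt norms for the blocks in the proof of Lemma 1 costs at most a factor two.

**Remark 4.** On the line $2\beta+1/q=1/4$, Hölder's inequality gives $\|R_0\|_4<\infty$, so Theorem 1(1) applies to each law. In particular, for bounded sources ($q=\infty$), consistency holds for all laws satisfying Assumptions A and B exactly when $\beta\ge1/8$. We do not determine the order of the sample size on this line.

## 7 Appendix

The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $\beta,q,L,\alpha$.

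### 7.1 Sampling Noise

Let $E=(D+\epsilon)^{-1/2}(\hat C-C)(D+\epsilon)^{-1/2}$ and $\delta(\epsilon)=\|E\|_{2,\infty}$. If $\|D\|\le1$ and $\epsilon\ge\epsilon_1$, then $(D+\epsilon_1)(D+\epsilon)^{-1}\le(1+\epsilon_1)/(1+\epsilon)$. Consequently
$$
(1+\epsilon)\,\delta(\epsilon)\le(1+\epsilon_1)\,\delta(\epsilon_1). \tag{7.1}
$$

**Lemma 3.** *Suppose $\delta=\delta(\epsilon)\le1/2$, and let $F$ be block diagonal with $F_j=(I+E_{jj})^{-1/2}$. There is a block-diagonal unitary $V$ such that*
$$
V^*\hat RV=F(R_\epsilon+E)F,\qquad \|V^*\hat RV-R_\epsilon\|_{2,\infty}\le5\delta .
$$

*Proof.* The operator $V=(\hat D+\epsilon)^{-1/2}(D+\epsilon)^{1/2}F^{-1}$ is invertible and satisfies $VV^*=I$. The identity follows from $\hat C+\epsilon=(D+\epsilon)^{1/2}(R_\epsilon+E)(D+\epsilon)^{1/2}$.

The diagonal blocks of $V^*\hat RV-R_\epsilon$ vanish. Since $\|F_j\|\le\sqrt2$ and $\|F_j-I\|_2\le\delta$, each other block has Hilbert–Schmidt norm at most $2\delta+(1+\sqrt2)\delta$. ∎

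Replacing $\hat R$ by $V^*\hat RV$ conjugates $\hat H$ by $V$. It changes neither $\hat G$ nor any block norm, so we make this replacement when convenient.

**Lemma 4.** *If $1\le m\le\sqrt n$ and $\operatorname{tr}T_j^2\le m$ for all $j$, then*
$$
\mathbb P\big(\delta(\epsilon)>126\,m/\sqrt n\big)\le p^2e^{-8m^2}.
$$

*Proof.* We use two standard facts about a standard Gaussian matrix $\xi$ with $n$ rows (Ledoux and Talagrand, 1991). A $1$-Lipschitz function of $\xi$ exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$. Also, $\mathbb E\|\xi\Sigma^{1/2}\|\le\sqrt{n\|\Sigma\|}+\sqrt{\operatorname{tr}\Sigma}$ for $\Sigma\ge0$.

Fix $i\ne j$. Let $\Sigma$ and $\hat\Sigma$ be the covariance and the empirical covariance of $\big((C_i+\epsilon)^{-1/2}X_i,(C_j+\epsilon)^{-1/2}X_j\big)$. Then $\|\Sigma\|\le2$ and $\operatorname{tr}\Sigma\le2m$. The quantity $f=\|\hat\Sigma-\Sigma\|_2$ dominates the norms of the four corresponding blocks of $E$.

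By monotone approximation we may assume finite dimension and write $\hat\Sigma=\Sigma^{1/2}\xi^\top\xi\Sigma^{1/2}/n$. We have
$$
\mathbb Ef^2=\frac{(\operatorname{tr}\Sigma)^2+\|\Sigma\|_2^2}{n}\le\frac{8m^2}{n}.
$$
The set $\{\|\xi\Sigma^{1/2}\|\le10\sqrt n\}$ has probability at least $1-e^{-12n}$, and on it $f$ is $30n^{-1/2}$-Lipschitz. Extend $f$ from this set with the same Lipschitz constant. By Markov's inequality, the extension has median at most $6m/\sqrt n$. Taking $t=4m$ gives $\mathbb P(f>126m/\sqrt n)\le2e^{-8m^2}$. Now sum over unordered pairs. ∎

We also need a lower bound on the noise. Let $\xi$ and $\xi'$ be independent standard Gaussian matrices of sizes $n\times k$ and $n\times k'$, with $k,k'\le n$. Conditioning on $\xi$ shows that $\|\xi^\top\xi'\|_2^2$ has mean $nkk'$ and variance $2nkk'(n+k+k'+1)$. By Chebyshev's inequality,
$$
\mathbb P\Big(\|\xi^\top\xi'\|_2<\tfrac12\sqrt{nkk'}\Big)\le\frac{15}{kk'}. \tag{7.2}
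$$

### 7.2 The Witness Argument

**Proposition 1.** *Let Assumption A hold, with degrees at most $d$, where $d\ge1$. There is a $c=c(L,\alpha)>0$ such that, if*
$$
[THT-H]\le c,\qquad d\lambda\le c,\qquad \omega(\epsilon)+\delta(\epsilon)\le c\lambda,
$$
*then $\hat G\subseteq G$, and $\hat G$ contains every edge with $\|T_iH_{ij}T_j\|_2>2L\lambda$.*

*Proof.* In this proof the hidden constants depend only on $L$. Let $\mathbb B$ be the set of self-adjoint $\Delta$ supported on $S$ with $\|\Delta\|_{2,\infty}\le2L\lambda$. On this set $[\Delta]\le2L(d+1)\lambda\le4Lc$. For small $c$, a Neumann series shows that
$$
Y(\Delta)=(I+THT+\Delta)^{-1}
$$
exists, is positive, and satisfies $[Y(\Delta)-R]\lesssim c$.

By Lemma 2, $R_\epsilon-Y(0)=Y(0)BR_\epsilon$. Since $[R_\epsilon]\le1+L$, Lemmas 2 and 3 show that $W=\hat R-Y(0)$ satisfies $\|W\|_{2,\infty}\lesssim c\lambda$.

Put $\mathcal E(\Delta)=Y(\Delta)-Y(0)+R\Delta R$. Then $\mathcal E(0)=0$ and
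$$
\mathcal E(\Delta)-\mathcal E(\Delta')=R(\Delta-\Delta')R-Y(\Delta)(\Delta-\Delta')Y(\Delta').
$$
So $\mathcal E$ has Lipschitz constant $\lesssim c$ on $\mathbb B$ for the norm $\|\cdot\|_{2,\infty}$. Choose $c$ so that this constant is at most $1/(2L)$ and $\|\mathcal E(\Delta)-W\|_{2,\infty}\le\alpha\lambda/2$ on $\mathbb B$.

Let $\tilde H$ minimize (3.1) subject to $A_{S^c}=0$, and let $Z$ be its subgradient, supported on $S$. The map
$$
\Delta\mapsto\Gamma_{SS}^{-1}\big(\mathcal E(\Delta)-W-\lambda Z\big)_S
$$
sends $\mathbb B$ into itself and is a contraction. Let $\Delta$ be its fixed point. From
$$
\hat R-Y(\Delta)=W-\mathcal E(\Delta)+\Gamma\Delta
$$
we get $(\hat R-Y(\Delta)+\lambda Z)_S=0$. Thus $THT+\Delta$ and $\tilde H$ are both supported on $S$, and the smooth part of (3.1) has the same gradient along $S$ at these two points. By strict convexity they coincide.

On $S^c$, incoherence gives
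$$
\|(\hat R-Y(\Delta))_{S^c}\|_{2,\infty}\le\frac{\alpha\lambda}2+(1-\alpha)\Big(1+\frac\alpha2\Big)\lambda\le\lambda .
$$
Hence $\tilde H$ satisfies (3.2), and $\hat H=THT+\Delta$. Both claims follow. ∎

*Proof of Theorem 1(1).* The operator $H=-R^{-1}R_0$ has finite Schatten-4 norm. As $\epsilon\to0$, we have $U\to0$ and $T\to I$ strongly. Approximating $H$ by finite-rank operators gives $\omega(\epsilon)\to0$ and $[THT-H]\to0$.

Take $\lambda$ so small that $p\lambda\le c$ and $2L\lambda<\|H_{ij}\|$ on every edge. For all small $\epsilon$ we then have $[THT-H]\le c$, $\omega(\epsilon)\le c\lambda/2$, and $\|T_iH_{ij}T_j\|_2>2L\lambda$ on every edge. For fixed $\epsilon$, the strong law gives $\delta(\epsilon)\le\|\hat C-C\|_2/\epsilon\to0$ almost surely. Apply Proposition 1. ∎

### 7.3 Proof of the Upper Bound

**Lemma 5.** *Let $a>0$ and $0<\epsilon\le1$. Every law in $\mathcal P(p,d,\theta)$ satisfies the following.*

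- (a) $[THT-H]\lesssim d\epsilon^\beta$.
- (b) $\omega(\epsilon)\lesssim b(\epsilon)$.
- (c) *If $d\epsilon^{2\beta}/\theta$ is below a sufficiently small constant, then $\|T_iH_{ij}T_j\|_2\gtrsim s(\epsilon)$ on every edge.*

*Proof.* From $H=-R_0R^{-1}$ we obtain
$$
H_{kj}=C_k^\beta\,\Xi_{kj},\qquad \Xi_{kj}=-\sum_{l\ne k}\Phi_{kl}C_l^\beta(R^{-1})_{lj}.
$$
Since $\|C_l^\beta\|_{1/\beta}\le1$, Hölder's inequality gives
$$
\|\Xi_{kj}\|_{q_1}\le L(1+L)\quad\text{whenever } q_1\ge1 \text{ and } 1/q_1\le\beta+1/q. \tag{7.3}
$$
Each row and column of $H$ has at most $d+1$ nonzero blocks.

(a) We have $\|(I-T_k)C_k^\beta\|\le\sup_{x>0}\epsilon x^\beta/(x+\epsilon)\le\epsilon^\beta$. Apply this and (7.3) to the two terms of
$$
H_{kj}-T_kH_{kj}T_j=(I-T_k)H_{kj}+T_kH_{kj}(I-T_j),
$$
taking adjoints in the second.

(b) Suppose first that $\beta\le1/2$. Put $1/q_1=\min\{1/4,\beta+1/q\}$ and $1/q_2=1/4-1/q_1$, so that $a/2=\beta-1/q_2$. The inequality $\epsilon/(x+\epsilon)\le(\epsilon/x)^a$ gives $U_kC_k^\beta\le\epsilon^{a/2}C_k^{1/q_2}$. Hence $\|U_kC_k^\beta\|_{q_2}\le\epsilon^{a/2}$, and (7.3) yields $\|U_kH_{kj}\|_4^2\lesssim\epsilon^a$. Sum over $k$.

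Now suppose that $\beta>1/2$, so $a=1$. Let $v=d^{-1/\beta}$ and let $P$ be the spectral projection of $C_k$ onto $[v,\infty)$. Then
$$
\begin{aligned}
\|U_kH_{kj}\|_4^2&\le\|H_{kj}^*U_k^2PC_k^\beta\Xi_{kj}\|_2+\|\Xi_{kj}^*U_k^2P^\perp C_k^{2\beta}\Xi_{kj}\|_2\\
&\lesssim\epsilon v^{\beta-1}\|H_{kj}\|+\epsilon v^{2\beta-1},
\end{aligned}
$$
by (7.3) with $q_1=2$. Summing over the nonzero blocks gives $\omega(\epsilon)\lesssim\epsilon(v^{\beta-1}+dv^{2\beta-1})=2b(\epsilon)$.

(c) The identity $H=-R_0-HR_0$ gives
$$
H_{ij}=C_i^\beta\Psi C_j^\beta,\qquad \Psi=-\Phi_{ij}-\sum_{k\ne j:\,H_{ik}\ne0}\Xi_{ik}C_k^\beta\Phi_{kj},\qquad\|\Psi\|_q\lesssim d .
$$
Let $v=\min\{\epsilon,c'\mu\}$ for a small constant $c'$. Let $P_k$ and $Q_k$ be the spectral projections of $C_k$ onto $[\epsilon,\infty)$ and $[v,\infty)$. Then
$$
H_{ij}=P_iH_{ij}Q_j+P_i^\perp Q_iH_{ij}P_j+\big(P_iH_{ij}Q_j^\perp+Q_i^\perp H_{ij}P_j+P_i^\perp H_{ij}P_j^\perp\big).
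$$
By (7.3) and the bound on $\Psi$, the bracket has $q$-norm $\lesssim v^\beta+d\epsilon^{2\beta}$. It is therefore at most $\theta/2$ when the constants are small.

The inverse of $T_k$ is bounded by $\sqrt2$ on the range of $P_k$, and by $(2\epsilon/v)^{1/2}$ on the range of $Q_k$. So each of the first two terms has $q$-norm at most $2(\epsilon/v)^{1/2}\|T_iH_{ij}T_j\|_q$. Since $q\ge2$, we conclude that $\|T_iH_{ij}T_j\|_2\ge\theta(v/\epsilon)^{1/2}/8\gtrsim s(\epsilon)$. ∎

Let $M_1$ be the larger of the last two entries in the definition of $M$. The definitions give
$$
b(1/M_1)=s(1/M_1),\qquad M_1\ge1/\theta,\qquad N=M^2/s(1/M)^2. \tag{7.4}
$$

*Proof of Theorem 2.* Take $\eta,\eta'\le1$. By (7.4), $\lambda=\eta's(1/M)\le\eta'\theta$. Since $b$ increases and $s$ is nonincreasing,
$$
b(\epsilon)\le\eta^as(1/M)\le\eta^a\theta,\qquad s(\epsilon)\ge s(1/M).
$$
Because $\beta(g+1)=\min\{1,2\beta\}\ge a$, we also have $(d\epsilon^\beta)^{g+1}\le d\,b(\epsilon)\le\eta^aL$. Thus $d\epsilon^\beta$ is small when $\eta$ is small. As $g\le1$, it follows that $d\epsilon^{2\beta}\le b(\epsilon)\le\eta^a\theta$.

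We now choose the constants in order, with $c$ as in Proposition 1.

1. Take $\eta'$ so small that $d\lambda\le c$ and $2L\lambda$ is below the lower bound in Lemma 5(c).
2. Take $\eta$ so small that Lemma 5(c) applies, $[THT-H]\le c$, and $\omega(\epsilon)\le c\lambda/2$.
3. Apply Lemma 4 with $m=1/\epsilon$, which bounds $\operatorname{tr}T_j^2$ and satisfies $m^2\ge\log p$. For large $K$, the condition $n\ge KN$ gives $n\ge m^2$ and $126m/\sqrt n\le c\lambda/2$.

With probability at least $1-p^{-6}$, Proposition 1 then gives $\hat G=G$. ∎

### 7.4 Necessary Conditions for Recovery

**Lemma 6.** *Suppose that $[R_0]\le1/10$ and $\hat G(\epsilon,\lambda)=G$.*

- (a) *If $i$ and $j$ lie in different components of $G$, then $\|\hat R_{ij}\|_2\le\lambda$.*
- (b) *If two scalar nodes $1,2$ form a component, then $\lambda<|\hat R_{12}|$.*
- (c) *Let $i,j$ be distinct nonadjacent nodes in a component with $k$ nodes, and compute $\delta=\delta(\epsilon)$ from that component alone. If $k(\lambda+5\delta)\le1/10$, then $\|B_{ij}\|_2\le2(\lambda+5\delta)$.*

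*Proof.* The operator $\tilde R=(I+\hat H)^{-1}$ is block diagonal over the components. By (3.2), $\|\tilde R-\hat R\|_{2,\infty}\le\lambda$, which gives (a).

In (b), $\tilde R_{12}$ is nonzero and has the sign opposite to $\hat H_{12}$. So (3.2) gives $|\hat R_{12}|=|\tilde R_{12}|+\lambda$.

For (c), restrict to the component and conjugate as in Lemma 3. Then $\|\tilde R-R_\epsilon\|_{2,\infty}\le\lambda+5\delta$, so $[\tilde R-I]\le1/5$. Thus $[R_\epsilon^{-1}][\tilde R^{-1}]\le\frac{10}9\cdot\frac54<2$. Now use
$$
R_\epsilon^{-1}-\tilde R^{-1}=R_\epsilon^{-1}(\tilde R-R_\epsilon)\tilde R^{-1}.
$$
By Lemma 2, the $(i,j)$ block of the left side is $-B_{ij}$. ∎

### 7.5 Bridges

Consider the complete bipartite graph between two *poles*, labelled $3$ and $4$, and $h\ge1$ *mediators*. Let $\mathsf A$ be its adjacency matrix and put $\bar h=\max\{h,2\}$. For $0<r\le1/(11\bar h)$, let $\Sigma(r)$ be the correlation matrix associated with the covariance matrix $(I-r\mathsf A)^{-1}$.

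A *mode* $(r,x,y)$ is a centred Gaussian vector with correlation matrix $\Sigma(r)$, variance $x$ at the poles and variance $y$ at the mediators. A *bridge* is built from independent modes $(r_k,x_k,y_k)$ with summable variances, the $k$-th mode supplying the $k$-th coordinate of every node. All blocks of $R$ and $H$ are then diagonal.

**Lemma 7.** *A bridge has the bipartite graph above. It satisfies $[R_0]\le1/10$, and $\|H_{ij}\|\ge\sup_kr_k$ on its edges. For $i\ne j$, the $k$-th entry of $R_{ij}$ lies in $[0,2r_k]$, and it is at most $8r_k^2$ between two mediators. Finally,*
$$
\|B_{34}\|_2\ge\frac h2\Big[\sum_kr_k^4\Big(\frac{x_k}{x_k+\epsilon}\Big)^2\Big(\frac{\epsilon}{y_k+\epsilon}\Big)^2\Big]^{1/2}. \tag{7.5}
$$

*Proof.* The matrix $\sum_{l\ge1}r^l\mathsf A^l$ has nonnegative entries that increase with $r$. Its entries are at most $r/(1-\bar hr)\le2r$, and its row sums are at most $1/10$. In particular, the diagonal of $(I-r\mathsf A)^{-1}$ lies in $[1,1.1]$. Normalizing to unit diagonal shrinks the off-diagonal entries and enlarges those of the inverse in absolute value. This gives the graph, the bounds on $[R_0]$ and $H_{ij}$, and the bound $2r_k$.

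Fix a mode. Let $u\in[r/1.1,2r]$ be the pole–mediator correlation, let $w$ be the mediator–mediator correlation, and put $z=(h-1)w\le1/10$. The mediators are independent given the poles, and the poles are independent given the mediators. Hence
$$
w=\frac{2u^2}{1+\Sigma_{34}}\le8r^2,\qquad \Sigma_{34}=\frac{hu^2}{1+z}.
$$

Put $t=x/(x+\epsilon)$ and $t'=y/(y+\epsilon)$. Under $R_\epsilon$, the partial covariance of the poles given the mediators is
$$
\frac{thu^2}{1+z}-\frac{tt'hu^2}{1+t'z}=\frac{t(1-t')hu^2}{(1+z)(1+t'z)}\ge\frac12\,t(1-t')hr^2 .
$$
The corresponding entry of $B_{34}=-(R_\epsilon^{-1})_{34}$ is this number divided by the determinant of the $2\times2$ partial covariance matrix. That determinant lies in $(0,1]$, which proves (7.5). ∎

### 7.6 Failure at Every Large Sample Size

**Proposition 2.** *Take a bridge with $h=1$ and infinitely many modes. Suppose that $1\ge x_1\ge x_2\ge\cdots$, that $y_k\le x_k$, that $\sum_{l>k}x_l\le Kkx_k$ for some $K$ and all $k$, and that*
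$$
b_0:=\inf_{\epsilon>0}(1+\epsilon)\|B_{34}\|_2>0 .
$$
*Add, independently, a copy $X_5$ of $X_3$, a pair $X_1,X_2$ of standard normal variables with correlation $\theta>0$, and any fixed number of isolated standard normal nodes. If $\theta$ is small enough in terms of $K$ and $b_0$, then $[R_0]\le1/10$ and $\mathbb P(\mathcal R_n)\to0$.*

*Proof.* Put $K'=126(K+1)$. Fix $\eta>0$ with $(1+10K')\eta<\min\{b_0/2,1/30\}$, and let $\theta\le\eta/28$. Set $m=\lfloor\eta\sqrt n\rfloor$ and $\epsilon_1=x_m$. The following three events have probability tending to one.

First, $|\hat C_{12}|\le2\theta$ and $\hat C_{11},\hat C_{22}\ge1/2$. Then $(1+\epsilon)|\hat R_{12}|\le4\theta\le\eta/7$ for all $\epsilon$.

Second, $\delta(\epsilon_1)\le K'\eta$. This follows from Lemma 4, since $\operatorname{tr}T_j^2\le(K+1)m$ at $\epsilon_1$.

Third, $\|\hat R_{35}\|_2\ge\eta/7$ at $\epsilon_1$. To see this, let $\xi$ and $\xi'$ hold the first $m$ standardized coordinates of the samples at nodes $3$ and $5$. Lemma 3 and (7.2) give
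$$
\|\hat R_{35}\|_2\ge\frac23\|E_{35}\|_2\ge\frac{\|\xi^\top\xi'\|_2}{3n}\ge\frac m{6\sqrt n}.
$$

Suppose that these events occur and $\hat G(\epsilon,\lambda)=G$. By Lemma 6(b), $(1+\epsilon)\lambda<\eta/7$. If $\epsilon\le\epsilon_1$, this contradicts Lemma 6(a), because $\|\hat R_{35}\|_2$ is nonincreasing in $\epsilon$. If $\epsilon\ge\epsilon_1$, then (7.1) gives $(1+\epsilon)(\lambda+5\delta(\epsilon))\le(1+10K')\eta$. Lemma 6(c) then yields $(1+\epsilon)\|B_{34}\|_2<b_0$, which is again a contradiction. ∎

In each application below, the first mode in (7.5) bounds $(1+\epsilon)\|B_{34}\|_2$ away from zero for $\epsilon\ge y_1$. So it suffices to treat $y_{k+1}<\epsilon\le y_k$, uniformly in $k$. Assumption A follows from Lemma 1.

*Proof of Theorem 1(2).* Let $r_k=\min\{\sigma_k/2,1/22\}$, so that $\sum_kr_k^4=\infty$. Choose a strictly increasing integer sequence $\phi(k)>k$ with $\sum_{k<l\le\phi(k)}r_l^4\ge1$. Set $x_k=2^{-k}$ and $y_k=2^{-\phi(k)}$.

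If $y_{k+1}<\epsilon\le y_k$ and $k<l\le\phi(k)$, then $y_l\le\epsilon\le x_l$. So (7.5) gives $\|B_{34}\|_2\ge1/8$. Apply Proposition 2 with $\theta\le\sigma_1$. The bounds on the singular values follow from Lemma 7. ∎

*Proof of Example 1.* In the Karhunen–Loève basis, the three Brownian motions form a bridge with constant $r_k=r$ and $x_k=y_k=\pi^{-2}(k-\frac12)^{-2}$. If $y_{k+1}<\epsilon\le y_k$, then $y_k/9\le\epsilon\le y_k$. The $k$-th mode alone gives $\|B_{34}\|_2\ge0.045\,r^2$. Apply Proposition 2. ∎

*Proof of Theorem 3(2).* Choose $\nu>1$ with $2\beta\nu+1/q<1/4$. Set $x_k=y_k=c'k^{-\nu}$, with sum at most one, and $r_k=c''k^{-1/4}$. The $k$-th entry of $\Phi_{ij}$ is at most $2r_k/x_k^{2\beta}$, which is a sequence in $\ell_q$. So Assumption B holds for small $c''$.

If $y_{k+1}<\epsilon\le y_k$, then the modes $k\le l\le2k$ have variances comparable to $\epsilon$, and $\sum_{l=k}^{2k}r_l^4\ge(c'')^4/2$. Thus $b_0>0$. Proposition 2 gives a fixed law, whose edge strengths depend only on $\beta$ and $q$. It belongs to $\mathcal P(p,d,\theta)$ for all small $\theta$. ∎

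### 7.7 Proof of the Finite Sample Lower Bound

**Lemma 8.** *Let $a>0$. There is a $c_1=c_1(\beta,q)>0$ with the following property. For real $d\ge2$, $m\ge1$ and $0<\theta\le c_1/d$, some bridge with $h=\lfloor d\rfloor$ satisfies Assumption B with $L=2$, has $\|H_{ij}\|\ge\theta$ on its edges, and satisfies*
$$
(1+\epsilon)\|B_{34}\|_2\ge c_1\min\{1/d,\ b(1/m)\}\qquad\text{for all }\epsilon\ge1/m .
$$

*Proof.* Start with the mode $(\theta,\frac14,\frac14)$. It secures the edge strength and contributes at most $32\theta$ to each $\|\Phi_{ij}\|_q$. We add further modes in three cases. Below, $c_2$ is a small constant depending on $\beta$ and $q$, every added mode has $r\le c_2/d$, and all traces stay at most one.

*Case $\beta>1/2$.* Add the mode $(c_2y^\beta,\frac14,y)$ with $y=d^{-1/\beta}$. By Lemma 7, its entries in the $\Phi_{ij}$ are at most $32c_2$. For $\epsilon\ge1/m$, (7.5) gives
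$$
(1+\epsilon)\|B_{34}\|_2\gtrsim dy^{2\beta}\min\{1,1/(my)\}=\min\{1/d,\ b(1/m)\}.
$$

In the other two cases $g=1$. Put $m_*=\max\{m,d^{2/a}\}$, so that the required order is $dm_*^{-a}$.

*Case $\beta\le1/2$ and $a=2\beta$.* Add the same mode with $y=1/m_*$. The same estimates give the lower bound $dy^{2\beta}=dm_*^{-a}$, up to a constant.

*Case $\beta\le1/2$ and $a<2\beta$.* Put $\nu=2\beta+1/q=a/2+1/4$, which exceeds $1/4$. For $1\le k\le\lceil m_*\rceil$, let
$$
w_k=m_*^{-a/2}k^{-1/4},\qquad r_k=c_2w_k,\qquad y_k=c_3w_k^{1/\nu}.
$$
Take $x_1=1/4$ and $x_k=y_k$ for $k\ge2$. We have
$$
\sum_kw_k^{1/\nu}\lesssim m_*^{1-(a/2+1/4)/\nu}=1,
$$
so we may fix $c_3\le1$ with $\sum_ky_k\le1/4$. The $k$-th entry of $\Phi_{ij}$ is at most $2r_k/y_k^{2\beta}\lesssim c_2w_k^{1/(q\nu)}$. This sequence has $\ell_q$ norm $\lesssim c_2$, so Assumption B holds for small $c_2$.

For $\epsilon\ge y_1$, the mode $k=1$ gives the required bound. Suppose instead that $1/m\le\epsilon<y_1$. The last $y_k$ is at most $1/m_*\le1/m$, so $y_k\le\epsilon<y_{k-1}$ for some $k\ge2$. The modes $k/2<l\le k$ satisfy $1/2\le y_l/\epsilon\le2$ and $\sum_lr_l^4\ge c_2^4m_*^{-2a}/2$. Apply (7.5). ∎

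*Proof of Theorem 3(1).* We fix a large constant $K\ge2$ and then a small constant $c_0$, both depending only on $\beta$ and $q$. Assume that $d\theta\le c_0$.

*Step 1: normalization.* In the definition of $M$, replace $\log p$ by a real variable $\ell\in[0,\log p]$ and allow real $d$. Put $m=M/K$ and $s_*=s(1/m)$. The quantity $(m/(80s_*))^2$ is continuous in $(\ell,d,\theta)$, and at the given parameters it is at least $N/(80K)^2$.

Now lower $\ell$ to $0$, then lower $d$ to $2$, then raise $\theta$ to $c_0/2$. Along this path the class $\mathcal P(p,d,\theta)$ only shrinks and $d\theta\le c_0$ is preserved. The quantity above ends at a constant $n_0$. By the intermediate value theorem, for $n_0\le n\le N/(80K)^2$ we may therefore assume that
$$
s_*=\frac m{80\sqrt n},\qquad\text{that is,}\qquad n=\frac{m\max\{m,1/\mu\}}{6400\,\theta^2}. \tag{7.6}
$$
By (7.4), $m\ge d/(Kc_0)$. For small $c_0$ we also have $n\ge4m\max\{m,1/\mu\}$. Call an event *likely* if its probability tends to one, uniformly, as $c_0\to0$. The groups of nodes introduced below are mutually independent.

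*Step 2: a weak edge.* Let $X_1$ and $X_2$ be scalars with variances $1$ and $\mu$ and correlation $\theta$. Then $\Phi_{12}=1$ and $|H_{12}|\ge\theta$. Since $n\theta^2\ge m^2/6400$, it is likely that $|\hat C_{12}|\le2\theta\sqrt\mu$, $\hat C_{11}\ge1/2$ and $\hat C_{22}\ge\mu/2$. By Lemma 6(b), recovery then requires
$$
\lambda<\frac{4\theta\sqrt\mu}{\sqrt{(1+\epsilon)(\mu+\epsilon)}}\le4s(\epsilon). \tag{7.7}
$$
The ratio $(1+\epsilon)/(\mu+\epsilon)$ is nonincreasing in $\epsilon$, so recovery also requires
$$
(1+\epsilon)\lambda<6s_*\qquad\text{if }\epsilon\ge1/m. \tag{7.8}
$$

*Step 3: excluding $\epsilon\le1/m$.* Let $X_5$ and $X_6$ be independent and isotropic, each with trace one, in dimensions $\lceil m\rceil$ and $\lceil\max\{m,1/\mu\}\rceil$. Both dimensions are at most $n$. By (7.2) and the two facts quoted in the proof of Lemma 4, it is likely that
$$
\|\hat C_{56}\|_2\ge\frac1{2\sqrt n},\qquad\|\hat C_{55}\|\le\frac9m,\qquad\|\hat C_{66}\|\le9\min\{1/m,\mu\}.
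$$
For $\epsilon\le1/m$, it follows that $\|\hat C_{55}\|+\epsilon\le10/m$ and
$$
\|\hat C_{66}\|+\epsilon\le10\min\big\{1/m,\max\{\mu,\epsilon\}\big\}=\frac{10\,s_*^2}{m\,s(\epsilon)^2}.
$$
Using (7.6), we obtain
$$
\|\hat R_{56}\|_2\ge\frac{m\,s(\epsilon)}{20\sqrt n\,s_*}=4s(\epsilon).
$$
By (7.7) and Lemma 6(a), recovery fails for every such $\epsilon$ and every $\lambda$.

*Step 4: excluding $\epsilon\ge1/m$ when $M=\sqrt\ell$.* Here $p\ge e^{K^2m^2}\ge e^{4m^2}$. Let the other $p-4$ nodes be independent standard normal variables. For a pair $i,j$ of them we can write
$$
\hat C_{ij}=z\,(\hat C_{ii}/n)^{1/2},\qquad n\hat C_{jj}=z^2+\chi^2_{n-1},
$$
where $z$ is standard normal and $z$, $\chi^2_{n-1}$, $\hat C_{ii}$ are independent. Since $n\ge4m^2$ and $m$ is large, the event
$$
\tfrac14\le\hat C_{ii}\le2,\qquad m\le z\le m+1,\qquad\hat C_{jj}\le2
$$
has probability at least $e^{-m^2}/4$. There are at least $e^{4m^2}/4$ disjoint pairs, so it is likely to occur for one of them. For that pair, $(1+\epsilon)|\hat R_{ij}|\ge m/(4\sqrt n)=20s_*$ for all $\epsilon$. By (7.8) and Lemma 6(a), recovery fails.

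*Step 5: excluding $\epsilon\ge1/m$ when $M=M_1$.* Add the bridge of Lemma 8, which fits because $p\ge d+6$. Let any remaining nodes be isolated standard normal variables. By (7.4),
$$
b(1/m)=K^as(1/M_1)\ge K^as_*,\qquad 1/d\ge\theta/c_0\ge s_*/c_0 .
$$
Therefore
$$
(1+\epsilon)\|B_{34}\|_2\ge c_1\min\{K^a,1/c_0\}\,s_*\qquad\text{for }\epsilon\ge1/m. \tag{7.9}
$$

Compute $\delta$ from the bridge alone. Since $m\ge d/(Kc_0)$, Lemma 4 makes $\delta(1/m)\le126m/\sqrt n$ likely. By (7.1), (7.6) and (7.8), recovery then requires
$$
(1+\epsilon)\big(\lambda+5\delta(\epsilon)\big)\le K_0s_*
$$
for an absolute constant $K_0$. For small $c_0$ we have $(d+2)K_0s_*\le2K_0c_0\le1/10$. So Lemma 6(c) applies and gives $(1+\epsilon)\|B_{34}\|_2\le2K_0s_*$. This contradicts (7.9) once $c_1K^a>2K_0$ and $c_1/c_0>2K_0$.

In both cases $[R_0]\le1/10$, so by Lemma 1 the constructed law lies in $\mathcal P(p,d,\theta)$. The event $\mathcal R_n$ fails on the intersection of a fixed number of likely events. Taking $c_0$ small gives $\mathbb P(\mathcal R_n)\le1/10$, and the theorem holds with $c=\min\{c_0,(80K)^{-2}\}$. ∎
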